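# Nearly-tight sample complexity bounds for linear structured prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of a linear structured predictor depends on the structure of its outputs, without margin or norm assumptions. Consider a model with $W$ parameters that gives one of $k$ labels to each of the $n$ vertices of a graph. For general losses, the best known bound was of order $Wn\log k/\varepsilon^2$, even when the graph is a path. We show that the worst case over graphs of treewidth $t$ is
$$\Theta\big(W\,t\log k\,\log(2n/t)/\varepsilon^2\big).$$
Empirical risk minimization attains this bound for every bounded loss, and no learner beats it for the Hamming loss.

For sequence labelling the answer is $\Theta(W\log n\log k/\varepsilon^2)$, except in a narrow range of $k$ where a factor $\log\log n$ remains. For every tree we find the leading constant: as $k$ grows, the underlying VC-type dimension is asymptotic to $W\log_2k$ times the treedepth. Bounds that are polylogarithmic in the input length also hold for context-free parsing, alignment and other dynamic programs.

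**Keywords:** structured prediction, sample complexity, pseudodimension, treedepth, dynamic programming

## 1 Introduction

Taggers, parsers and aligners make predictions by solving an optimization problem. They score the parts of a candidate output with a learned linear function and return the output with the largest total. Conditional random fields (Lafferty et al., 2001) and max-margin Markov networks (Taskar et al., 2003) are trained differently, but both are used in this way. We ask how many examples are needed to learn such a predictor.

**Definition 1 (linear structured predictor).** A *structure* consists of a finite set of *parts* and a finite set $\mathcal Y$ of *outputs*, each made up of parts, possibly with repetition. An *input* $x$ gives each part $p$ a feature vector $\phi_x(p)\in\mathbb R^W$ and an offset $\theta_x(p)\in\mathbb R$. The predictor with parameter $w\in\mathbb R^W$ is
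$$f_w(x)=\arg\max_{y\in\mathcal Y}\ \sum_{p\in y}\big(\langle w,\phi_x(p)\rangle+\theta_x(p)\big).$$
For a graph $G$, the class $\mathcal F(G,k,W)=\{f_w\}$ has as outputs the labellings $y:V(G)\to\{0,\dots,k-1\}$. The parts of $y$ are its labelled vertices and its labelled edges.

**Definition 2 (dimension).** A *test* is a pair $(x,A)$, where $x$ is an input and $A\subseteq\mathcal Y$. The dimension $\dim\mathcal F$ is the VC-dimension of the functions $(x,A)\mapsto\mathbf 1[f(x)\in A]$, for $f\in\mathcal F$.

This is one of the multiclass dimensions of Ben-David et al. (1995). Comparing a loss with a threshold is a test, so $\dim\mathcal F$ bounds the pseudodimension of the loss class for every loss. Hence, for any loss with values in $[0,1]$, empirical risk minimization on
$$O(\dim\mathcal F/\varepsilon^2)\tag{1}$$
examples comes within $\varepsilon$ of the best risk in $\mathcal F$ with probability $0.9$, under every distribution (Li et al., 2001).

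We state lower bounds for the Hamming loss, which is the fraction of wrongly labelled vertices. Let $\mathrm{SC}(\mathcal F,\varepsilon)$ be the least number of examples with which some learner meets the same guarantee for this loss. The learner may be randomized and may return a predictor outside $\mathcal F$.

Counting the cells of a hyperplane arrangement gives $\dim\mathcal F=O(W\log|\mathcal Y|)$. On a graph with $n$ vertices this is $O(Wn\log k)$, whatever the edges are. Collins (2004) asked whether the dependence on $\log|\mathcal Y|$ in generalization bounds is necessary. Daniely and Shalev-Shwartz (2014) answered this for the zero-one loss and unstructured feature maps. Their answer leaves open the usual setting, in which features decompose over parts and the loss gives partial credit. To our knowledge, no improvement on $W\log|\mathcal Y|$ was known there for real-valued features, even on a path. Does a structure that makes decoding easy also make learning easy?

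### 1.1 Our results

The relevant graph parameter turns out to be the treedepth, which we recall in Section 1.3. A path on $n$ vertices has treedepth $\lfloor\log n\rfloor+1$. Throughout, $k\ge2$, $W\ge1$, and $\log$ has base 2.

**Theorem 3 (Main lower bound).** For every tree $T$ with $n$ vertices and treedepth $h$,
$$\dim\mathcal F(T,k,W)\ \ge\ W\cdot\max\Big\{\big\lfloor h\log\lceil k/h\rceil\big\rfloor,\ \big\lfloor\log(n+1)\big\rfloor\Big\}.$$

We prove this in Section 2 by making the decoder extract $h$ digits from one real parameter. The difficulty is that each digit depends on all the earlier ones, while an edge sees only two labels.

**Theorem 4 (Main upper bound).** Let $G$ be a graph with $n$ vertices and treedepth $h$.

(a) We have $\dim\mathcal F(G,k,W)=O\big(W(h\log k+\log n)\big)$.

(b) If $G$ is connected, then $\dim\mathcal F(G,k,W)\le W\log\big(6R\log(3R)\big)$ with $R=(enk)^h$. If $G$ is a path, this holds with $R=(2ek)^h$.

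(c) Suppose instead that the outputs of $\mathcal F$ are the derivations of a dynamic program with $S$ rules, each derivation having size at most $n$, where $n\ge2$. Then $\dim\mathcal F=O\big(W\log n\log(Sn)\big)$.

The proof is in Section 3. It also applies when the structure varies with the input, as it does for sentences of different lengths. For a path, the theorem lowers the known bound from $O(Wn\log k)$ to $O(W\log n\log k)$.

Theorems 3 and 4(a) agree up to a constant factor for every tree, provided that $k\ge h^{1.01}$ or $k=O(1)$. Part (b) identifies the leading constant. For every fixed tree $T$,
$$\dim\mathcal F(T,k,W)=(1+o(1))\cdot W\cdot\mathrm{td}(T)\cdot\log k\qquad\text{as }k\to\infty.\tag{2}$$
For paths, (2) still holds when $n$ grows, as long as $\log k/\log\log n\to\infty$.

A large dimension does not by itself rule out a good learner. For the zero-one loss, sample compression learns every class in Definition 1 from $\tilde O(W/\varepsilon^2)$ examples (Daniely and Shalev-Shwartz, 2014; David et al., 2016). Our next theorem shows that the Hamming loss allows no such saving.

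**Theorem 5 (Sample complexity).** Let $n\ge2$ and $0<\varepsilon\le1/32$.

(a) Let $1\le t<n$ and $D=Wt\log k\log(2n/t)$. Over graphs $G$ with $n$ vertices and treewidth at most $t$, the largest value of $\dim\mathcal F(G,k,W)$ is $\Theta(D)$. The largest value of $\mathrm{SC}(\mathcal F(G,k,W),\varepsilon)$ is $\Theta(D/\varepsilon^2)$.

(b) For the path $P_n$,
$$\Omega\!\left(\frac{W\log n\,\log(2+k/\log n)}{\varepsilon^2}\right)\le\mathrm{SC}(\mathcal F(P_n,k,W),\varepsilon)\le O\!\left(\frac{W\log n\,\log k}{\varepsilon^2}\right).$$

Section 4 contains the proof. Part (a) is tight for all values of the parameters. Part (b) is tight when $k=O(1)$ or $k\ge(\log n)^{1.01}$. Between these ranges its two sides differ by a factor $O(\log\log n)$, and we have not closed this gap.

Finally, when there are enough labels, treewidth determines the dimension of every individual graph up to logarithmic factors.

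**Theorem 6.** There is a constant $\kappa$ such that, for every graph $G$ with $n$ vertices and treewidth $t\ge2$, and every $k\ge n^\kappa$,
$$\Omega\!\left(\frac{Wt\log k}{\log^2(t\log k)}\right)\le\dim\mathcal F(G,k,W)\le O(Wt\log k\log n).$$

This is proved in Section 5. We do not know whether (2) holds for all graphs.

The table collects the resulting bounds on the dimension. The first and fourth rows assume $k\ge(\log n)^{1.01}$ and a grammar in Chomsky normal form, respectively. The lower bound in the last row comes from the trellis of a path with about $\sqrt n$ vertices and $\sqrt n$ labels.

| Structure | Bound from $\log\lvert\mathcal Y\rvert$ | This paper |
|---|---|---|
| Sequences of length $n$ | $O(Wn\log k)$ | $\Theta(W\log n\log k)$ |
| Trees (worst case) | $O(Wn\log k)$ | $\Theta(W\log n\log k)$ |
| Treewidth $t$ (worst case) | $O(Wn\log k)$ | $\Theta(Wt\log k\log(2n/t))$ |
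| Parsing $n$ words with $g$ productions | $O(Wn\log g)$ | $O(W\log n\log(gn))$ |
| Aligning two strings of length $n$ | $O(Wn)$ | $O(W\log^2n)$ |
| Paths in an acyclic digraph on $n$ vertices (worst case) | $O(Wn)$ | $\Theta(W\log^2n)$ |

### 1.2 Related work

Most generalization bounds for structured prediction rely on margins (Collins, 2004; Taskar et al., 2003; Cortes et al., 2016). They depend on the norms of the weights and features, and they compare the risk with a margin loss rather than with the best risk in the class. They are incomparable with ours.

Among margin-free results, El Balghiti et al. (2019) give bounds for predict-then-optimize problems that scale with the number of parameters times the logarithm of the number of extreme points. Balcan et al. (2021) give a pseudodimension bound of order $Wn\log n+W\log W$ for alignment with general features, and a logarithmic bound for a model with four integer count features. Small integer features permit lattice-point arguments (see also Pachter and Sturmfels, 2004). Our upper bounds hold for arbitrary real features, and our lower bounds use features of widely varying magnitudes.

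The closest technical work counts the optimal solutions of a single parametric problem. Gusfield (1980) showed by repeated halving that a shortest path problem with one parameter has $n^{O(\log n)}$ breakpoints. Carstensen (1983) proved a matching lower bound, refined by Mulmuley and Shah (2001) and by Gajjar and Radhakrishnan (2019). Barth et al. (2022) treat several parameters, and Fernández-Baca and Slutzki (1994) treat bounded treewidth. Hrubeš and Yehudayoff (2021) bound planar projections of Newton polytopes by monotone formula size. Komarath et al. (2022) relate that size to treedepth.

The shortest path constructions would give the order of growth in Theorem 3 for paths with sufficiently many labels. Our proof shares with them the idea of maintaining parallel shifted solutions. It applies to every tree and attains the exact constant. Storing many bits in one parameter and reading them back is the bit extraction method of Bartlett et al. (1998). Reading a block of bits at each step is due to Bartlett et al. (2019).

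The upper bound applies a version of the compression argument of Daniely and Shalev-Shwartz (2014) at every level of a divide-and-conquer decoder. Counting hyperplane cells level by level, as is done for neural networks, would give $O(W\log n\log(nk))$ for a path. Compression removes the additional $\log n$ per level. The balancing arguments in Section 3 adapt those of Brent (1974) and Valiant et al. (1983).

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$. All implicit constants are absolute.

The *treedepth* $\mathrm{td}(G)$ is $0$ for the empty graph. It is the maximum over components if $G$ is disconnected, and it is $1+\min_v\mathrm{td}(G-v)$ if $G$ is connected. A tree on $n$ vertices has treedepth at most $\lfloor\log n\rfloor+1$. A graph of treewidth at most $t$ has a set of at most $t+1$ vertices whose removal leaves components of at most half its size. Removing such sets until all components have at most $t$ vertices gives, for $1\le t<n$,
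$$\mathrm{td}(G)\le(t+1)\lceil\log(n/t)\rceil+t.\tag{3}$$

A *dynamic program* has a finite ordered set of *items* and a finite set of *rules*. A rule has a head item and a list of zero, one or two tail items, all preceding the head. A *derivation* of an item is a tree consisting of a rule with that head and a derivation of each of its tails. Its *size* is its number of nodes. The outputs are the derivations of a designated goal item, and the parts are the rules.

Ties in Definition 1 are broken by giving each part a fixed secondary score. We assume that the secondary totals single out one maximizer. Lexicographic order on labellings has this form, as does a fixed preference among rules with the same head. The lower bounds hold for any tie-breaking. If offsets are not allowed, they hold with $W-1$ in place of $W$, because one parameter can be fixed at $1$.

## 2 Proof of Theorem 3

A *$G$-cost* is a function $C(y,\lambda)$ of a labelling $y$ and a real number $\lambda$ that is a sum of terms of the following kind. Each term is affine in $\lambda$ and depends on $y$ only through one vertex or one edge of $G$. For every $i\in[W]$ there is an input on which $y$ has score $-C(y,w_i)$. On that input, $f_w$ returns a minimizer of $C(\cdot,w_i)$.

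**Lemma 7.** Let $\Lambda\subset\mathbb R$ be finite and nonempty.

(a) Given $G$-costs $C_0,\dots,C_r$, there is a $G$-cost whose minimizers, for each $\lambda\in\Lambda$, are obtained by minimizing $C_0$, then minimizing $C_1$ over the surviving labellings, and so on.

(b) If a $G$-cost has pairwise disjoint sets of minimizers for the different $\lambda\in\Lambda$, then $\dim\mathcal F(G,k,W)\ge W\lfloor\log|\Lambda|\rfloor$.

*Proof.* There are finitely many pairs $(y,\lambda)$, so $\sum_j\eta^jC_j$ satisfies (a) for small enough $\eta>0$.

For (b), let $\beta=\lfloor\log|\Lambda|\rfloor$ and name $2^\beta$ elements of $\Lambda$ by the strings in $\{0,1\}^\beta$. Let $A_\ell$ be the union of the sets of minimizers for those elements whose name has $\ell$th bit $1$. Let $x_i$ be the input that uses $w_i$ as $\lambda$. The outcome of the test $(x_i,A_\ell)$ is the $\ell$th bit of the name of $w_i$. So these $W\beta$ tests are shattered. ∎

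When we use (a), we say that the costs are *imposed in order*. The next lemma is closely related to the description of acyclic obstructions to treedepth by Dvořák et al. (2012).

**Lemma 8.** For $j\ge1$, a tree of treedepth at least $j+1$ has an edge whose deletion leaves two trees of treedepth at least $j$.

*Proof.* For each vertex $v$, some component of $T-v$ has treedepth at least $j$. Let $v$ point to its neighbour in one such component. A tree has more vertices than edges, so the two ends of some edge point to each other. Delete that edge. ∎

For an integer $q\ge2$ and $\lambda\in(0,1)$, let $d_1,d_2,\dots$ be the base-$q$ digits of $\lambda$, and put
$$\tau_j=q^j\lambda-\sum_{i<j}q^{j-i}d_i-\tfrac12.\tag{4}$$
If $q^j\lambda$ is not an integer, then $|\tau_j-d_j|<1/2$. In that case $d_j$ is the unique integer $g$ minimizing $(g-\tau_j)^2$.

**Lemma 9 (digit extraction).** Let $T$ be a tree of treedepth at least $h\ge1$, let $o$ be a vertex of $T$, and suppose $h(q-1)\le k-1$. Let $\Lambda\subset(0,1)$ be a finite set containing no integer multiple of $q^{-h}$. Then some $T$-cost has a unique minimizer for each $\lambda\in\Lambda$. This minimizer determines $d_1,\dots,d_h$, and its label at $o$ is $d_h$.

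*Proof.* Call $T$ the *block* of level $h-1$. For $j=h-1,\dots,1$, use Lemma 8 to split each block of level $j$ into two blocks of level $j-1$. This is possible because blocks of level $j$ have treedepth at least $j+1$. Call the two pieces half $0$ and half $1$, with $o$ always in a half $0$. Let $c_j(v)\in\{0,1\}$ say which half of its level-$j$ block contains $v$.

For $0\le j\le h-1$, let $Y_j(\lambda)$ be the set of labellings $y$ for which
$$y_v-\sum_{i\le j}c_i(v)\,d_i$$
is constant on every block $B$ of level $j$. Denote this constant by $b_B$. Such a labelling is fixed by the first $j$ digits up to one integer shift per block. The labelling
$$y^*_v=d_h+\sum_{i<h}c_i(v)\,d_i$$
takes values in $\{0,\dots,h(q-1)\}$, so it is legal. It lies in every $Y_j(\lambda)$, because $c_i$ is constant on level-$j$ blocks when $i>j$.

We impose costs $C_0,\dots,C_h$ in order. After $C_j$, for $j<h$, the survivors will be exactly $Y_j(\lambda)$. After $C_h$ only $y^*$ will survive. Let $C_0$ count the edges inside level-$0$ blocks whose ends have different labels. Blocks are connected, so the minimizers of $C_0$ form $Y_0(\lambda)$.

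Suppose the survivors are $Y_j(\lambda)$. Call a function of $(y,\lambda)$ *available* if, for $\lambda\in\Lambda$ and $y\in Y_j(\lambda)$, it equals a $T$-cost plus a function of $\lambda$ alone. Available functions form a vector space. Any of them can serve as the next cost, since a function of $\lambda$ alone does not affect the minimizers.

Let $B$ be a block of level $j$. The vector $(c_1,\dots,c_j)$ takes every value in $\{0,1\}^j$ on $B$. So $B$ has vertices $u_0,\dots,u_j$, not depending on $\lambda$, such that every survivor has $y_{u_0}=b_B$ and $y_{u_i}=b_B+d_i$ for $1\le i\le j$. Hence $b_B$, $b_B^2$ and $\lambda b_B$ are available. So is
$$d_i\,b_B=\tfrac12\big(y_{u_i}^2-y_{u_0}^2-d_i^2\big),\qquad 1\le i\le j.\tag{5}$$
Identity (5) multiplies the shift by an earlier digit without using any edge. By (4), it follows that $\tau_{j+1}b_B$ is available.

Assume first that $j<h-1$. Consider a block of level $j+1$ whose halves $B_0,B_1$ are joined by the edge $uv$, where $u\in B_0$ and $v\in B_1$. Put $g=b_{B_1}-b_{B_0}$. On survivors,
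$$y_v-y_u=g+\delta,\qquad\text{where }\delta=\sum_{i\le j}\big(c_i(v)-c_i(u)\big)d_i.$$
The product $g\delta$ is available by (5), and $\delta^2$ depends only on $\lambda$. Therefore $g^2=(y_v-y_u)^2-2g\delta-\delta^2$ is available. Since $\tau_{j+1}g$ is available too, so is $(g-\tau_{j+1})^2$.

Let $C_{j+1}$ represent the sum of these squares over all blocks of level $j+1$. Each square is minimized over the integers only at $g=d_{j+1}$, and $y^*$ attains all these minima at once. So the new survivors are the members of $Y_j(\lambda)$ with $g=d_{j+1}$ in every block. They form $Y_{j+1}(\lambda)$.

When $j=h-1$ the only block is $T$, and we let $C_h$ represent $(b_T-\tau_h)^2$. This forces $b_T=d_h$, so only $y^*$ survives. We have $y_o^*=d_h$, and the vertices $u_i$ of the block $T$ give $d_i=y^*_{u_i}-y^*_{u_0}$ for $1\le i<h$. ∎

*Proof of Theorem 3.* Let $q=\lceil k/h\rceil$, so that $h(q-1)\le k-1$. The first bound is trivial if $q=1$. Otherwise apply Lemma 9 to
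$$\Lambda_{q,h}=\{(i+\tfrac12)q^{-h}:0\le i<q^h\}.$$
The $q^h$ minimizers are distinct, and Lemma 7(b) gives the first bound.

For the second bound, number the vertices $1,\dots,n$. Use the cost $\sum_v(v-\lambda)\mathbf 1[y_v\ne0]$ with $\lambda\in\{\frac12,\frac32,\dots,n+\frac12\}$. Every minimizer has $y_v\ne0$ exactly when $v<\lambda$, so Lemma 7(b) applies again. ∎

## 3 Proof of Theorem 4

A *problem* is a finite nonempty set of *solutions*, where each solution $y$ has an affine score $s_y:\mathbb R^W\to\mathbb R$. A *pattern* of the problems $P_1,\dots,P_m$ is a tuple $(y_1,\dots,y_m)$ such that, for some $w$, each $y_i$ is the unique best solution of $P_i$. Let $N(P_1,\dots,P_m)$ be the number of patterns.

The following is an affine version of the compression argument of Daniely and Shalev-Shwartz (2014).

**Lemma 10.** For $m\ge W$,
$$N(P_1,\dots,P_m)\le\sum_{I\subseteq[m],\ |I|=W}N\big((P_i)_{i\in I}\big).$$

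*Proof.* Choose a witness $w$ for each pattern, and let $\gamma>0$ be smaller than every winning margin at these witnesses. For $y\in P_i$, define the polyhedron
$$K_i(y)=\{w:\ s_y(w)\ge s_{y'}(w)+\gamma\ \text{ for all }y'\in P_i\setminus\{y\}\}.$$
For a fixed $i$ these polyhedra are pairwise disjoint.

Given a pattern, let $w^*$ be the point of least Euclidean norm in the nonempty polyhedron $\bigcap_iK_i(y_i)$. By the optimality conditions, $w^*$ is a nonnegative combination of the normals of constraints that are tight at $w^*$. By Carathéodory's theorem for cones, at most $W$ of these normals are needed. Choose a set $I$ of size $W$ that includes the indices of the problems they come from.

The optimality conditions are also sufficient, so $w^*$ is the point of least norm in $\bigcap_{i\in I}K_i(y_i)$. Thus $I$ and the pattern $(y_i)_{i\in I}$ determine $w^*$. By disjointness, $w^*$ determines the whole pattern. ∎

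In a *product* of problems, a solution consists of one solution of each factor, and the scores add. The empty product has one solution. We define *$(a,b)$-depth* recursively:

- A problem with one solution has depth $0$.
- A problem has depth at most $L$ if its solutions can be divided into at most $a$ *cases*, each of which is a product of at most $b$ problems of depth at most $L-1$. One affine function may be added to all the scores in a case.

**Lemma 11.** Suppose that the decoding problem of $\mathcal F$ has $(a,b)$-depth at most $L$ on every input. Let $R=(eab)^L$. Then $\mathcal F$ produces at most $\binom mW R^W$ tuples of outputs on any $m\ge W$ inputs, and
$$\dim\mathcal F\le W\log\big(6R\log(3R)\big).$$

*Proof.* Let $N_j$ be the supremum of the number of patterns of $W$ problems of depth at most $j$. Then $N_0=1$.

Take $W$ problems of depth at most $j\ge1$. There are at most $a^W$ ways to choose the case containing each winner. Fix such a choice, and pad each case to exactly $b$ factors with one-solution problems. The components of a unique winner are unique winners of their factors. So they form a pattern of $bW$ problems of depth at most $j-1$. Lemma 10 now gives
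$$N_j\le a^W\binom{bW}{W}N_{j-1}\le(eab)^WN_{j-1}.$$
Hence $N_L\le R^W$. By Lemma 10 again, $m$ problems of depth at most $L$ have at most $\binom mWR^W$ patterns.

To handle ties, choose one $w$ for each tuple of outputs on the given inputs. Add $\eta$ times the secondary scores to the offsets. For small $\eta>0$, each of the finitely many tuples is a pattern of the perturbed inputs. The hypothesis covers those inputs too, so the first claim follows.

Finally, suppose that $m=uW$ tests are shattered, where $u\ge1$. Then $2^m\le\binom mWR^W\le(euR)^W$, so $2^u\le euR$. Since $eu\le3\cdot2^{u/2}$, we get $u\le2\log(3R)$. Substituting this back gives $2^u\le6R\log(3R)$. ∎

It remains to bound the depth in each part of the theorem. We start with the simplest.

*Proof of Theorem 4(b).* Choose $v$ with $\mathrm{td}(G-v)=h-1$, and make one case for each label of $v$. Once this label is fixed, the score of each edge at $v$ can be absorbed into the score of its other end. The case is then a product of labelling problems on the components of $G-v$. By induction, the $(k,n)$-depth is at most $h$. For a path there are at most two components and both are paths, so the $(k,2)$-depth is at most $h$. Lemma 11 gives both claims. ∎

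*Proof of Theorem 4(a).* A *formula* is a binary tree whose leaves are one-solution problems and whose internal nodes take disjoint unions or products.

The labelling problem on $G$ has a formula with at most $nk^h$ leaves, by induction on $n$. If $G$ is disconnected, take the product over its components. If $G$ is connected, choose $v$ as above. For each label of $v$, take the product of a leaf carrying the score of $v$ and the formula for $G-v$. The union of these products has at most $k(1+(n-1)k^{h-1})\le nk^h$ leaves.

We claim that a formula with $s$ leaves has $(2,2)$-depth at most $\lceil\log_{3/2}s\rceil$. Let $s\ge2$. Descend from the root, always to the larger child, until reaching a subformula $F$ with at most $2s/3$ leaves. It has more than $s/3$ leaves. Divide the solutions into two cases.

- Solutions that use $F$ form the product of $F$ with one other formula. That formula is the product of the side branches at the product nodes on the path to $F$.
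- If the path to $F$ contains no union node, every solution uses $F$. Otherwise, take the lowest union node on the path and replace it by its child not containing $F$. The resulting formula describes the solutions that avoid $F$.

Every formula in these cases has at most $2s/3$ leaves, which proves the claim. Lemma 11 now gives $\dim\mathcal F=O(W\log(nk^h))$. ∎

*Proof of Theorem 4(c).* A *context* is a derivation with one subderivation removed, leaving a *hole*. Its size is the number of remaining nodes. We use two kinds of problems, whenever they are nonempty:

- all derivations of a given item with a given size $s\le n$;
- all contexts with a given root item, hole item and size $s\le n$.

A context problem of size $0$ has one solution.

For $s\ge1$, the *pivot* of a derivation is its lowest node whose subtree has more than $s/2$ nodes. The pivot of a context is the lowest such node among the ancestors of the hole. Removing the pivot leaves a context above it and at most two pieces below it. For a derivation, every piece has size at most $s/2$. For a context, two pieces are contexts of size at most $s/2$, and the third, if present, is a derivation of size less than $s$.

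Form a case by specifying the rule at the pivot, the sizes of the pieces and, for a context, the tail that leads to the hole. The sizes add up to $s-1$, so there are at most $a=2Sn^2$ cases. Any pieces with the specified items and sizes fit together into a solution whose pivot is the joining node. Hence each case is a product of at most three problems of our two kinds.

By induction on $j$, a derivation problem of size less than $2^j$ has $(a,3)$-depth at most $2j-1$, and a context problem of size less than $2^j$ has depth at most $2j$. One further level divides the derivations of the goal by size. Thus $L=O(\log n)$, and Lemma 11 completes the proof. ∎

## 4 Proof of Theorem 5

The upper bounds follow from Theorem 4(a), (1) and (3), because $\log n\le t\log(2n/t)$. For the lower bounds, we extract one bit of a parameter and copy it to at least half of the vertices.

Say that a graph $G_0$ *reads $\beta$ bits at the vertex $o$* if there are

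- real numbers $\lambda_\sigma$ for $\sigma\in\{0,1\}^\beta$, and
- for each $\ell\in[\beta]$, a $G_0$-cost $C_\ell$ and a map $\chi_\ell$ from labels to $\{0,1\}$,

such that every minimizer $y$ of $C_\ell(\cdot,\lambda_\sigma)$ satisfies $\chi_\ell(y_o)=\sigma_\ell$.

**Lemma 12.** Suppose $G_0$ reads $\beta\ge1$ bits at $o$. Form $G$ by joining $o$ to one end of a new path $Z$ with at least $|V(G_0)|$ vertices. Then $\mathcal F=\mathcal F(G,k,W)$ satisfies $\dim\mathcal F\ge W\beta$. Moreover, $\mathrm{SC}(\mathcal F,\varepsilon)\ge W\beta/(2048\,\varepsilon^2)$ for $\varepsilon\le1/32$.

*Proof.* After $C_\ell$, impose a cost that is zero if the first vertex of $Z$ has label $\chi_\ell(y_o)$ and all adjacent labels in $Z$ agree, and is positive otherwise. Use each $w_i$ in the role of $\lambda$. This gives $J=W\beta$ inputs $x_1,\dots,x_J$ with the following property. For every $\sigma\in\{0,1\}^J$ there is a $w(\sigma)$ such that, for all $p\in[J]$, the labelling $f_{w(\sigma)}(x_p)$ equals $\sigma_p$ throughout $Z$. In particular, $\dim\mathcal F\ge J$.

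The rest is Assouad's method. Let $\gamma=8\varepsilon\le1/4$. Under the distribution $\mathcal D_\sigma$, the input is $x_p$ for a uniformly random $p$. All true labels in $Z$ equal one random bit, which is $\sigma_p$ with probability $1/2+\gamma$. The other true labels are independent and uniform.

Outside $Z$, all predictions have the same expected loss. Inside $Z$, any label other than $\sigma_p$ raises the probability of error by at least $2\gamma$. Let $U$ be the fraction of pairs $(p,v)\in[J]\times Z$ for which the learned predictor does not give $v$ the label $\sigma_p$ on input $x_p$. Since $Z$ contains at least half of the vertices, the learner's risk exceeds that of $f_{w(\sigma)}$ by at least $\gamma U$.

If $\sigma$ and $\sigma'$ differ in one bit, then
$$\mathrm{KL}(\mathcal D_\sigma^m\,\|\,\mathcal D_{\sigma'}^m)=\frac mJ\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16m\gamma^2}{J}.$$
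Suppose $m\le J/(32\gamma^2)=J/(2048\varepsilon^2)$. By Pinsker's inequality, the two sample distributions are within total variation distance $1/2$. So for uniformly random $\sigma$, each pair $(p,v)$ is wrong with probability at least $1/4$. Thus $\mathbb EU\ge1/4$, and since $U\le1$ we get $\Pr[U>1/8]\ge1/7$. For some $\sigma$, therefore, the excess risk exceeds $\varepsilon$ with probability at least $1/7>0.1$. ∎

*Lower bound in Theorem 5(a).* Put
$$r=\lfloor(t+1)/2\rfloor,\qquad h=\lfloor\log(n/r)\rfloor,\qquad K=2^{\lfloor\log k\rfloor},\qquad q=K^r.$$
Since $2r\le t+1\le n$, we have $h\ge1$.

Let $T_j$ be the rooted tree whose root has the subtrees $T_1,\dots,T_{j-1}$. It has $2^{j-1}$ nodes. Form $G_0$ from $T_h$ by replacing each node with a clique of $r$ vertices and joining adjacent cliques completely. Then $G_0$ has at most $n/2$ vertices and treewidth at most $2r-1\le t$. Let $o$ be a vertex of the root clique. We show that $G_0$ reads, at $o$, each of the $hr\log K$ bits of the digits $d_1,\dots,d_h$ of $\lambda\in\Lambda_{q,h}$.

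Consider a bit of $d_j$. The root and its subtrees $T_1,\dots,T_{j-1}$ form a copy of $T_j$, and we use only this copy. First impose a cost forbidding labels $K$ and above. The labels of each clique are then the base-$K$ digits of an integer $g\in\{0,\dots,q-1\}$, and $g$ is linear in those labels. Order the root clique so that $o$ holds the base-$K$ position containing the desired bit.

Now process the nodes, children before parents. Suppose a node is the root of a copy of $T_i$, its integer is $g$, and its children have the integers $g_1,\dots,g_{i-1}$. Impose
$$g^2-2g\Big(q^i\lambda-\sum_{l<i}q^{i-l}g_l-\tfrac12\Big).$$
This is a $G_0$-cost, because every product of two labels in it lies within a clique or between adjacent cliques. By induction, all survivors have $g_l=d_l$, while $g$ is still free. On survivors the cost is $(g-\tau_i)^2-\tau_i^2$, which forces $g=d_i$.

The root therefore holds $d_j$, and the label of $o$ determines the desired bit. Attach a path at $o$ to reach $n$ vertices, which keeps the treewidth at most $t$. Since $hr\log K=\Omega(t\log k\log(2n/t))$, Lemma 12 gives both lower bounds. ∎

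*Lower bound in Theorem 5(b).* Let $G_0$ be the path on the vertices $1,\dots,n'$, where $n'=\lfloor n/2\rfloor$, and let $o=n'$. Its treedepth is $h=\lfloor\log n\rfloor$. We give two ways to read bits at $o$.

First, let $q$ be the largest power of two not exceeding $\lceil k/h\rceil$, and suppose $q\ge2$. For each $j\le h$, apply Lemma 9 with $j$ in place of $h$ and with $\Lambda=\Lambda_{q,h}$. This places $d_j$ at $o$. So $G_0$ reads $h\log q$ bits.

Second, let $\lambda\in[n']$, and let $\xi:[n']\to\{0,1\}$ be any function. Impose $\mathbf 1[y_1\ne\xi(1)]$. Then, for $v=2,\dots,n'$ in order, impose
$$\mathbf 1[y_v\ne y_{v-1}]+\frac{\lambda}{v-1/2}\,\mathbf 1[y_v\ne\xi(v)].$$
This forces $y_v=\xi(v)$ when $v\le\lambda$, and $y_v=y_{v-1}$ when $v>\lambda$. Hence $y_o=\xi(\lambda)$. Taking for $\xi(\lambda)$ each binary digit of $\lambda-1$ shows that $G_0$ reads $\lfloor\log n'\rfloor=h-1$ bits.

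The larger of $h\log q$ and $h-1$ is $\Omega(\log n\log(2+k/\log n))$. Attaching a path at $o$ produces $P_n$, so Lemma 12 applies. ∎

## 5 Proof of Theorem 6

The upper bound follows from Theorem 4(a) and (3). For the lower bound, we embed a squaring circuit in $G$ by the routing method of Marx (2010). We need two published facts.

1. **Flows** (Feige et al., 2008; see Marx, 2010, Section 3). A graph of treewidth $t\ge2$ has a set $A$ of $\Theta(t)$ vertices and, for each pair in $A$, a probability distribution on paths joining that pair, with the following property. If one path is drawn for every pair, then each vertex of the graph lies on $O(t\log t)$ of them in expectation.
2. **Multiplication** (Harvey and van der Hoeven, 2021). Two $\beta$-bit integers can be multiplied by a Boolean circuit with $O(\beta\log\beta)$ gates of fan-in at most two.

Take a circuit that squares a $\beta$-bit integer $z$. At the cost of a constant factor in size, its fan-out is also at most two. Let $M=O(\beta\log\beta)$ be its number of gates, counting inputs.

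Distribute the gates evenly over $A$. For each wire independently, choose a uniformly random vertex of $A$, and join both ends of the wire to it by paths drawn from the distributions above. Each vertex of $A$ holds $O(1+M/t)$ wire ends. So the expected number of routes through any vertex of $G$ is
$$O(1+M/t)\cdot\frac{O(t\log t)}{|A|}=O\big((1+M/t)\log t\big).$$
By the Chernoff bound and a union bound, there is a choice of routes in which every vertex carries $O((M/t)\log t+\log n)$ gates and routes. If $\kappa$ is large enough, this load is at most $\log k$ whenever $M$ is at most a small constant times $t\log k/\log t$. We may therefore take
$$\beta=\Omega\!\left(\frac{t\log k}{\log^2(t\log k)}\right).$$

Let the label of each vertex encode one bit for every gate and every route that it carries. First impose the cost that counts violations of the following conditions:

- the bit of a route is the same at both ends of each of its edges;
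- the bit at the start of a route equals the bit of its source gate;
- the bit of each non-input gate is the correct function of its incoming routes.

Each condition concerns one vertex or one edge. The survivors are the labellings that encode an evaluation of the circuit, and every $z\in\{0,\dots,2^\beta-1\}$ occurs.

On survivors, $z$ and $z^2$ are weighted sums of the input bits and of the output bits, respectively. So $z^2-2\lambda z$ agrees there with a $G$-cost, which we impose next. For $\lambda\in\{0,\dots,2^\beta-1\}$ it forces $z=\lambda$. The sets of minimizers are thus disjoint, and Lemma 7(b) gives $\dim\mathcal F(G,k,W)\ge W\beta$. ∎

## References

M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm and E. Vitercik. How much data is sufficient to learn high-performing algorithms? Generalization guarantees for data-driven algorithm design. *STOC*, 2021.

F. Barth, S. Funke and C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. *ESA*, 2022.

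P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

S. Ben-David, N. Cesa-Bianchi, D. Haussler and P. M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *JCSS*, 1995.

R. P. Brent. The parallel evaluation of general arithmetic expressions. *JACM*, 1974.

P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

M. Collins. Parameter estimation for statistical parsing models: theory and practice of distribution-free methods. In *New Developments in Parsing Technology*, 2004.

C. Cortes, V. Kuznetsov, M. Mohri and S. Yang. Structured prediction theory based on factor graph complexity. *NIPS*, 2016.

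A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

O. David, S. Moran and A. Yehudayoff. Supervised learning through the lens of compression. *NIPS*, 2016.

Z. Dvořák, A. C. Giannopoulou and D. M. Thilikos. Forbidden graphs for tree-depth. *European Journal of Combinatorics*, 2012.

O. El Balghiti, A. N. Elmachtoub, P. Grigas and A. Tewari. Generalization bounds in the predict-then-optimize framework. *NeurIPS*, 2019.

U. Feige, M. Hajiaghayi and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 2008.

D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *Journal of Algorithms*, 1994.

K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.

D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley, 1980.

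D. Harvey and J. van der Hoeven. Integer multiplication in time $O(n\log n)$. *Annals of Mathematics*, 2021.

P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.

B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*, 2022.

J. Lafferty, A. McCallum and F. Pereira. Conditional random fields: probabilistic models for segmenting and labeling sequence data. *ICML*, 2001.

Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.

D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *JCSS*, 2001.

L. Pachter and B. Sturmfels. Parametric inference for biological sequence analysis. *PNAS*, 2004.

B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. *NIPS*, 2003.

L. G. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 1983.
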